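# Differential inclusions with several clocks

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — We derive necessary conditions for state-constrained differential inclusions whose right side is a sum of terms, each Lipschitz in the state and only measurable in a time variable of its own. These clocks (calendar time, elapsed time, time to go, distance travelled) may have free end readings, and run at controlled rates lying between two positive constants. Velocity bounds and Lipschitz ranks are assumed square integrable, and bounded near the endpoints and the contact times. The free-time conditions consist of essential values of the partial Hamiltonians, corrected by integrals of their Poisson brackets along the extremal. Examples show that they fail if sums are replaced by products, if the exponent 2 is lowered, or if the bracket is computed almost everywhere in phase space.

*Key words:* Differential inclusions, free time, essential values, Poisson bracket, state constraints.

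RÉSUMÉ. — On établit des conditions nécessaires pour une somme d'inclusions différentielles lipschitziennes en l'état, à bornes de carré intégrable, dont chacune dépend de façon mesurable de sa propre horloge. Aux valeurs essentielles des hamiltoniens s'ajoutent des intégrales de crochets de Poisson.

## I. INTRODUCTION

Suppose that a time $T>0$ and an arc $x$ minimize $l(x(T))$ subject to $\dot x\in F(t,x)$, $x(0)=x_0$ and $x(T)\in D$. Write $H_F(t,x,p)=\max\{\langle p,v\rangle: v\in F(t,x)\}$. When $F$ is only measurable in $t$, the classical rule that $H_F$ vanishes at time $T$ has no meaning. Loewen, Clarke and Vinter [11] showed that it survives in the form

$$0\in \operatorname{co}\operatorname*{ess}_{t\to T}H_F(t,x(T),p(T)).\tag{1.1}$$

Here $\operatorname*{ess}_{t\to T}f(t)$ is the set of *essential values*: those $y$ for which, for every $\varepsilon>0$, the inequalities $|t-T|<\varepsilon$ and $|f(t)-y|<\varepsilon$ hold on a set of positive measure.

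In this problem the choice of $T$ does not affect the dynamics. Often it does. A landing sequence or a maturing contract is tied to the time remaining, while weather and prices are tied to the calendar. One is then led to

$$\dot x(t)\in F(t,x(t))+G(T-t,x(t)),\tag{1.2}$$

whose right side is only measurable in the unknown $T$. The same defect is pointed out in [11], Section I, for the rescaled inclusion $y'(s)\in TF(Ts,y(s))$. There it disappears on returning to the variable $t$. In (1.2) no change of independent variable removes it, because the two terms slide past each other over the whole interval as $T$ varies. Is there still a free-time condition?

There is, and it requires no further regularity in time. For bounded data, Lipschitz in $x$, it reads

$$0\in \operatorname{co}\operatorname*{ess}_{t\to T}H_F(t,x(T),p(T))+\operatorname{co}\operatorname*{ess}_{\sigma\to T}H_G(\sigma,x(0),p(0))+\int_0^T\big(\langle\xi_G,v_F\rangle-\langle\xi_F,v_G\rangle\big)\,dt .\tag{1.3}$$

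Here $\dot x=v_F+v_G$ and $-\dot p=\xi_F+\xi_G$ split the velocity and the adjoint equation between the two terms. For Hamiltonians smooth in $(x,p)$, the integrand is the Poisson bracket

$$\{H_G,H_F\}=\langle\nabla_xH_G,\nabla_pH_F\rangle-\langle\nabla_xH_F,\nabla_pH_G\rangle .$$

Thus the condition on the terminal time involves the initial point and the entire extremal.

We prove such conditions for any finite number of clocks, with nonconvex velocity sets, closed endpoint constraints and a state constraint. The clock rates may be controlled and may depend on the state, so that some dynamics which are merely measurable in *state* variables are covered. An example is a vehicle, with speed bounded away from zero, driven by one force measurable in position and another measurable in time.

Condition (1.1) has been extended to processes coupled through their endpoints [8], to state constraints active at a free endpoint [14], to the Euler–Lagrange inclusion [18], to fixed delays [5], and to sweeping processes [3]. Bettiol and Vinter [4], Ch. 9, sharpened it by introducing sub- and super-essential values, and we obtain our conditions in that sharper form. In all this work, varying a free time leaves the measurable data in the interior of the interval where they were. Moving discontinuities are treated by hybrid maximum principles such as [15] when there are finitely many, and sensitivity to a shift is studied in [17] for signals of bounded variation. We know of no earlier necessary conditions for the shift of one measurable multifunction against another.

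Our proof records each velocity as a function of its own clock. The state is then a sum of primitives evaluated at the clock readings, and it can be differentiated with respect to those readings without differentiating any data. This is akin to the transformation by which Goh [9] produces brackets in singular control. We combine it with Clarke's decoupling technique [7] (see also [16]) and a root-sum-square penalty of the kind used in [10]. The approximating velocities converge strongly, which allows the bracket to pass to the limit with no convexification of its own.

Throughout, $B$ is the closed unit ball, and $N_C$ and $\partial$ are the limiting normal cone and subdifferential. We use the following standard facts, for which see [16] and [1].

* $N_C$ has closed graph, and so has $\partial f$ for Lipschitz $f$. For Lipschitz functions $\partial(f_1+f_2)\subseteq\partial f_1+\partial f_2$, and $0\in\partial f+N_C$ at a local minimizer of $f$ over a closed set $C$.
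* (Ekeland.) If $f$ is continuous on a complete metric space, $f(w_0)\le\inf f+\alpha$ and $\varepsilon>0$, then some $w$ with $d(w,w_0)\le\alpha/\varepsilon$ minimizes $f+\varepsilon d(\cdot,w)$.
* (Aumann.) The integrals of the measurable selections of a bounded, measurable, compact-valued multifunction from $[0,1]$ to a Euclidean space form a compact convex set.

If $f$ is essentially bounded near $T$ and has primitive $\psi$, the sub- and super-essential values of [4] are

$$\operatorname*{sub\text{-}ess}_{t\to T}f(t)=\partial\psi(T),\qquad \operatorname*{super\text{-}ess}_{t\to T}f(t)=-\partial(-\psi)(T).$$

Both sets lie in $\operatorname{co}\operatorname*{ess}_{t\to T}f(t)$, by [6], Example 2.2.5.

### Changes of Clock

Two elementary lemmas will be needed.

LEMMA 1.1. — *Let $I$ be a compact interval and let $f\in L^2(I)$ have primitive $Z$. Let $\tau,\tilde\tau:[0,1]\to I$ be arcs with derivatives in $[1/K,K]$. Then $\|f\circ\tau\|_2\le K^{1/2}\|f\|_2$. Moreover, uniformly over such pairs with $\|\tilde\tau-\tau\|_\infty\le\eta$, one has as $\eta\to0$*

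$$\|f\circ\tilde\tau-f\circ\tau\|_2\to0,\qquad \|Z\circ\tilde\tau-Z\circ\tau-(\tilde\tau-\tau)\,f\circ\tau\|_2=o(\eta).$$

*Proof.* — The first assertion is a change of variables. The second is clear for continuous $f$, and follows in general by density and the first. The function in the third equals

$$(\tilde\tau-\tau)\int_0^1\big[f\circ(\tau+\theta(\tilde\tau-\tau))-f\circ\tau\big]\,d\theta ,$$

and the second assertion applies uniformly in $\theta$. ////

LEMMA 1.2. — *Let $f^j\to f$ weakly in $L^2$, and let the sequence $f^j(t)\in\mathbb R^m$ be bounded for almost every $t$. Then $f(t)$ lies in the convex hull of the cluster points of $f^j(t)$ for almost every $t$.*

*Proof.* — By Mazur's theorem, $f(t)\in\bigcap_J\overline{\operatorname{co}}\{f^j(t):j\ge J\}$ a.e. For a bounded sequence this intersection is the stated convex hull. ////

## II. STATEMENT OF THE MAIN RESULT

A *process* $(\tau,x,v)$ consists of arcs $\tau:[0,1]\to\mathbb R^N$ and $x:[0,1]\to\mathbb R^n$ and measurable functions $v_1,\dots,v_N$ such that, almost everywhere,

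$$u(t):=\dot\tau(t)\in U(t,x(t)),\qquad \dot x(t)=\sum_{i=1}^Nu_i(t)v_i(t),\qquad v_i(t)\in F_i(\tau_i(t),x(t)).$$

Given a process $(\bar\tau,\bar x,\bar v)$ and $\omega>0$, we study the following problem over processes:

$$\begin{aligned}\min\{\,l(\tau(0),x(0),\tau(1),x(1)):\ &(\tau(0),x(0),\tau(1),x(1))\in S,\\ &g(t,x(t))\le0\quad\forall t\in[0,1],\\ &\|(\tau,x)-(\bar\tau,\bar x)\|_{W^{1,1}}<\omega\,\}.\end{aligned}\tag{P}$$

Write $\bar u=\dot{\bar\tau}$, $\bar a=\bar\tau(0)$, $\bar b=\bar\tau(1)$ and $\bar s=(\bar a,\bar x(0),\bar b,\bar x(1))$. Our hypotheses involve a constant $K\ge1$.

(H1) $l$ is Lipschitz near $\bar s$, and $S$ is closed.

(H2) $g$ is continuous, and Lipschitz of rank $K$ in $x$.

(H3) $U(t,x)$ is a nonempty compact subset of $[1/K,K]^N$, measurable in $t$ and Lipschitz of rank $K$ in $x$.

(H4) $F_i(\sigma,x)$ is nonempty, compact, and measurable in $\sigma\in\mathbb R$. There is $\varphi_i\in L^2_{\rm loc}(\mathbb R)$, $\varphi_i\ge1$, such that $F_i(\sigma,x)\subseteq\varphi_i(\sigma)B$ and $F_i(\sigma,\cdot)$ is Lipschitz of rank $\varphi_i(\sigma)$.

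(H5) $(\bar\tau,\bar x,\bar v)$ solves (P). Each $\varphi_i$ is essentially bounded near $\bar\tau_i(t)$ whenever $t=0$, $t=1$ or $g(t,\bar x(t))=0$.

It suffices to have (H2)–(H4) for $x$ in a closed convex neighbourhood of $\bar x([0,1])$, since the data can be composed with the projection onto that set.

Let $H_i=H_{F_i}$. We use the notation

$$DF_i(\sigma,x,v;p)=\{\xi:(-\xi,p)\in N_{\operatorname{Gr}F_i(\sigma,\cdot)}(x,v)\},$$

and define $DU$ likewise. Every such $\xi$ obeys $|\xi|\le\varphi_i(\sigma)|p|$. As in [11], the state constraint enters through

$$\partial_x^+g(t,x)=\operatorname{co}\{\lim\nabla_xg(t^j,x^j):(t^j,x^j)\to(t,x),\ g(t^j,x^j)>0\},$$

which is empty when $g(t,x)<0$.

Finally, $M_i(\sigma,x,p)$ denotes the set of *essential maximizers*. A vector $v$ belongs to it if, for every $\varepsilon>0$, there is a set of positive measure of points $\sigma'\in(\sigma-\varepsilon,\sigma+\varepsilon)$ at which some $v'\in F_i(\sigma',x)$ satisfies

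$$|v'-v|<\varepsilon,\qquad\langle p,v'\rangle>H_i(\sigma',x,p)-\varepsilon .$$

When $F_i$ is continuous in $\sigma$, these are just the maximizers of $\langle p,\cdot\rangle$ over $F_i(\sigma,x)$.

THEOREM 2.1. — *Assume* (H1)–(H5). *Then there exist $\lambda,\kappa\ge0$, vectors $h,k\in\mathbb R^N$, arcs $p:[0,1]\to\mathbb R^n$ and $e:[0,1]\to\mathbb R^N$, functions $\xi_0,\dots,\xi_N\in L^2$, a nondecreasing $c:[0,1]\to[0,1]$ and a bounded measurable $(\gamma,\nu):[0,1]\to\mathbb R^n\times\mathbb R^N$ such that $\lambda+\kappa+\|p\|_\infty+\|e\|_\infty=1$ and, with*

$$(q,E)(t)=(p,e)(t)+\kappa\int_{\{\theta:\,c(\theta)\le t\}}(\gamma,\nu)\,d\theta,\qquad Q(\theta)=p(c(\theta))+\kappa\int_0^\theta\gamma ,$$

*one has for $i=1,\dots,N$*

$$\langle q,\bar v_i\rangle=H_i(\bar\tau_i,\bar x,q),\qquad \langle E,\bar u\rangle=\max_{u\in U(t,\bar x)}\langle E,u\rangle\quad a.e.,\tag{2.1}$$

$$\xi_i\in\operatorname{co}DF_i(\bar\tau_i,\bar x,\bar v_i;q),\qquad \xi_0\in\operatorname{co}DU(t,\bar x,\bar u;E)\quad a.e.,\tag{2.2}$$

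$$-\dot p=\xi_0+\sum_{j=1}^N\bar u_j\xi_j,\qquad \dot e_i=\langle\xi_i,\dot{\bar x}\rangle+\langle\dot p,\bar v_i\rangle\quad a.e.,\tag{2.3}$$

$$(e(0)-h,\ p(0),\ k-E(1),\ -q(1))\in\lambda\,\partial l(\bar s)+N_S(\bar s),\tag{2.4}$$

$$h_i\in\operatorname*{sub\text{-}ess}_{\sigma\to\bar a_i}H_i(\sigma,\bar x(0),p(0)),\qquad k_i\in\operatorname*{super\text{-}ess}_{\sigma\to\bar b_i}H_i(\sigma,\bar x(1),q(1)).\tag{2.5}$$

*If $\kappa>0$, then for almost every $\theta$, with $t=c(\theta)$,*

$$(\gamma,\nu)(\theta)\in\operatorname{co}\big\{(\gamma',\langle\gamma',v_1\rangle,\dots,\langle\gamma',v_N\rangle):\ \gamma'\in\partial_x^+g(t,\bar x(t)),\ v_i\in M_i(\bar\tau_i(t),\bar x(t),Q(\theta))\big\}.\tag{2.6}$$

The usual state constraint multiplier $\mu$ is the image of $\kappa\,d\theta$ under $c$. We have parametrized it by its mass, as is done in impulsive control, so that $Q$ fills in the jumps of $q$. For $g\equiv-1$, condition (2.6) forces $\kappa=0$, and then $q=p$ and $E=e$.

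For smooth data, $E_i$ is the sum of $H_i$ and the costate of $\tau_i$. In the measurable case neither summand has meaningful point values, but their sum does. Its equation in (2.3) can be written

$$\dot e_i=\sum_{j=1}^N\bar u_j\big(\langle\xi_i,\bar v_j\rangle-\langle\xi_j,\bar v_i\rangle\big)-\langle\xi_0,\bar v_i\rangle .\tag{2.7}$$

The brackets are formed from the optimal velocities and from the same $\xi_i$ that drive $p$.

Our hypotheses are stronger than those of [11] in two respects. The bounds are square integrable rather than integrable, a restriction which Example 5.2 shows to be needed. Also, $g$ can depend on a free clock only in a Lipschitz way, through a copy of that clock among the states. On the other hand no convexity is assumed, and the state constraint may be active at the endpoints.

We now specialize to the problem of minimizing $l(a,x(a),b,x(b))$ subject to $(a,x(a),b,x(b))\in S$ and

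$$\dot x(t)\in F_1(t,x(t))+F_2(t-a,x(t))+F_3(t-b,x(t))\quad\text{a.e. }[a,b].$$

Let $(\bar a,\bar b,\bar x)$, with $\bar a<\bar b$, be a strong local solution. That is, it is optimal among triples with nearby end times and uniformly nearby arcs, arcs being extended by constants. Put $\sigma_1(t)=t$, $\sigma_2(t)=t-\bar a$, $\sigma_3(t)=t-\bar b$ and $\bar s=(\bar a,\bar x(\bar a),\bar b,\bar x(\bar b))$. Fix any measurable decomposition $\dot{\bar x}=\bar v_1+\bar v_2+\bar v_3$ with $\bar v_i\in F_i(\sigma_i,\bar x)$.

COROLLARY 2.2. — *Assume* (H1) *and* (H4), *with $\varphi_i$ essentially bounded near $\sigma_i(\bar a)$ and $\sigma_i(\bar b)$. Then there exist $\lambda\ge0$ and an arc $p$ with $\lambda+\|p\|_\infty=1$, functions $\xi_i\in\operatorname{co}DF_i(\sigma_i,\bar x,\bar v_i;p)$, and numbers*

$$h_i\in\operatorname*{sub\text{-}ess}_{\sigma\to\sigma_i(\bar a)}H_i(\sigma,\bar x(\bar a),p(\bar a)),\qquad k_i\in\operatorname*{super\text{-}ess}_{\sigma\to\sigma_i(\bar b)}H_i(\sigma,\bar x(\bar b),p(\bar b))$$

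*such that $-\dot p=\xi_1+\xi_2+\xi_3$ and $\langle p,\bar v_i\rangle=H_i(\sigma_i,\bar x,p)$ a.e., and*

$$\Big(-h_1-k_2-h_3+\int_{\bar a}^{\bar b}\beta_2,\ \ p(\bar a),\ \ k_1+k_2+h_3+\int_{\bar a}^{\bar b}\beta_3,\ \ -p(\bar b)\Big)\in\lambda\,\partial l(\bar s)+N_S(\bar s),\tag{2.8}$$

*where $\beta_i=\sum_{j=1}^3(\langle\xi_i,\bar v_j\rangle-\langle\xi_j,\bar v_i\rangle)$.*

*Proof.* — Let $L=\bar b-\bar a$, and rescale $\bar x$ linearly to $[0,1]$. For small $\omega$ it solves (P) with $g\equiv-1$, $U=\{(u,u,u):L/2\le u\le2L\}$ and the constraints

$$\tau_2(0)=0,\qquad\tau_3(1)=0,\qquad(\tau_1(0),x(0),\tau_1(1),x(1))\in S.$$

In Theorem 2.1 we have $\kappa=0$ and $\xi_0=0$, while (2.1) gives $e_1+e_2+e_3\equiv0$. In the original time scale, $\dot e_i=\beta_i$. Since $\tau_2(1)$ and $\tau_3(0)$ are free, $e_2(\bar b)=k_2$ and $e_3(\bar a)=h_3$. Hence

$$e_1(\bar a)=-k_2-h_3+\int\beta_2,\qquad e_1(\bar b)=-k_2-h_3-\int\beta_3,$$

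and (2.4) gives (2.8). If $p\equiv0$, then all $\xi_i,h_i,k_i$ vanish, and so does $e$. Thus $\lambda+\|p\|_\infty>0$. ////

Condition (1.3) follows on taking $F_1=F$, $F_2=\{0\}$ and $F_3(\sigma,x)=G(-\sigma,x)$. For $F_2=F_3=\{0\}$ the integrals vanish, and (2.8) is the one-clock transversality condition of [4].

## III. A DECOUPLED PROBLEM

We first replace (P) by a problem in which each multifunction has its own copy of the state. To treat $U$ along with the $F_i$, put $F_0=U$, $\varphi_0=NK$, $I_0=[0,1]$, $\tau_0(t)=t$ and $u_0=1$. For $i\ge1$ put $I_i=[\bar a_i-1,\bar b_i+1]$. Fix $R>\|\bar x\|_\infty+1$.

Consider the collections

$$w=\big(s,\ a,\ x_0,\ (y_i,z_i)_{i=0}^N\big),\qquad s\in S,\quad a\in\mathbb R^N,\quad x_0\in\mathbb R^n,$$

in which each $(y_i,z_i)$ is an *admissible pair*: it is measurable on $I_i$, with $|y_i(\sigma)|\le R$ and $z_i(\sigma)\in F_i(\sigma,y_i(\sigma))$ a.e. Adding the Euclidean distances of $s,a,x_0$ and the $L^1$ distances of the pairs gives a complete metric $d$. With $w$ we associate

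$$u=z_0,\qquad\tau(t)=a+\int_0^tu,\qquad b=\tau(1),\qquad x(t)=x_0+\sum_{i=1}^N\int_{a_i}^{\tau_i(t)}z_i(\sigma)\,d\sigma,$$

together with $v_i=z_i\circ\tau_i$ and $\pi=(a,x(0),b,x(1))$. Then $\dot x=\sum_{i\ge1}u_iv_i$. The clocks $\tau_i$ are bi-Lipschitz, so null sets in $t$ and in $\sigma$ correspond.

The solution gives a point $\bar w$ with $s=\bar s$. Take $(\bar y_0,\bar z_0)=(\bar x,\bar u)$, and for $i\ge1$ take $(\bar y_i,\bar z_i)=(\bar x,\bar v_i)\circ\bar\tau_i^{-1}$ on $[\bar a_i,\bar b_i]$, extended admissibly to $I_i$.

Since $|z_i|\le\varphi_i$, convergence of admissible pairs in $L^1$ implies convergence in $L^2$. By Lemma 1.1, the functions $u$, $v_i$, $y_i\circ\tau_i$ and $\dot x$ therefore depend continuously in $L^2$ on $w$ near $\bar w$.

By (H5), after enlarging $K$, there are $\delta\in(0,1)$ and a compact neighbourhood $\Theta$ of $\{0,1\}\cup\{t:g(t,\bar x(t))=0\}$ in $[0,1]$ such that

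$$\varphi_i\le K\quad\text{a.e. on }\bar\tau_i(\Theta)+[-\delta,\delta],\qquad i\ge1.$$

Let $W$ be a closed ball about $\bar w$, so small that throughout $W$:

* $\|\tau-\bar\tau\|_\infty<\delta$ and $\|x\|_\infty\le R$;
* the last constraint of (P) holds, and $g(t,x(t))<0$ off $\Theta$;
* $s$ stays inside a neighbourhood on which $l$ is Lipschitz.

The arcs $x$ arising from $W$ are bounded in $W^{1,2}$, hence relatively compact in the uniform norm. For $\varepsilon>0$ define

$$P_i(w)=\int_0^1|y_i\circ\tau_i-x|^2u_i\,dt,\qquad m(x)=\max_tg^+(t,x(t)),$$

$$J(w)=\Big\{\big[(l(s)-l(\bar s)+\varepsilon^2)^+\big]^2+|\pi-s|^2+\sum_{i=0}^NP_i(w)+m(x)^2\Big\}^{1/2}.$$

The functional $J$ is continuous, and $J(\bar w)=\varepsilon^2$. It is positive on $W$, since a zero would be a process feasible for (P) with cost at most $l(\bar s)-\varepsilon^2$.

We also need a smooth version of $m$. For $r\ge2$, let $g_r$ be obtained by mollifying $g$ in $x$ at radius $1/r$ and subtracting $2K/r$. Then $g_r\le g$, and $g_r\to g$ uniformly. If $g_r(t,x)>0$, then $g(t,\cdot)>0$ on $x+B/r$, and $\nabla_xg_r(t,x)$ is an average of $\nabla_xg(t,\cdot)$ over that ball. Consequently

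$$r^j\to\infty,\quad(t^j,x^j)\to(t,x),\quad g_{r^j}(t^j,x^j)>0,\quad\nabla_xg_{r^j}(t^j,x^j)\to\gamma'\quad\Longrightarrow\quad\gamma'\in\partial_x^+g(t,x).\tag{3.1}$$

Put $m_r(x)=\|g_r^+(\cdot,x(\cdot))\|_{L^r}$, so that $m_r\le m$. Let $J_r$ be $J$ with $m_r$ in place of $m$. By the compactness just noted, $m_r\to m$ and $J_r\to J$ uniformly on $W$.

LEMMA 3.1. — *For every small $\varepsilon>0$ there are $r\ge1/\varepsilon$ and $w\in W$ such that $d(w,\bar w)\le2\varepsilon$, the number $\rho=J_r(w)$ lies in $(0,2\varepsilon^2]$, and $w$ minimizes $J_r^2/(2\rho)+2\varepsilon d(\cdot,w)$ over $W$. Moreover the measure*

$$d\mu=\rho^{-1}m_r(x)^{2-r}g_r^+(t,x(t))^{r-1}\,dt\qquad(\mu=0\ \text{ if }\ m_r(x)=0)$$

*has total mass $\kappa$ obeying $m_r(x)/\rho-\varepsilon\le\kappa\le1$.*

*Proof.* — Ekeland's theorem gives $w'$, with $d(w',\bar w)\le\varepsilon$, which minimizes $J+\varepsilon d(\cdot,w')$. Applying it on the closed set $\{J\le\varepsilon^2\}$ ensures also that $0<J(w')\le\varepsilon^2$.

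Apply it again, to $J_r+\varepsilon d(\cdot,w')$. This gives $w$ within $2\varepsilon^{-1}\sup_W|J_r-J|$ of $w'$ which, by the triangle inequality, minimizes $J_r+2\varepsilon d(\cdot,w)$. As $r\to\infty$ we have $w\to w'$ and $\rho\to J(w')>0$. The minimizing property in the statement follows because $J_r\le(J_r^2+\rho^2)/(2\rho)$, with equality at $w$.

The mass estimate is trivial if $m_r=0$. Otherwise Hölder's inequality gives $\kappa\le m_r/\rho\le1$, while $g_r^+\le m$ gives $\kappa\ge m_r^2/(\rho m)$. Thus $m_r/\rho-\kappa\le(m-m_r)/\rho$, which is at most $\varepsilon$ for large $r$. ////

Fix these $r,w,\rho,\mu$, and define

$$\lambda=\frac{(l(s)-l(\bar s)+\varepsilon^2)^+}{\rho},\qquad\zeta=(\zeta_a,\zeta_0,\zeta_b,\zeta_1)=\frac{\pi-s}{\rho},\qquad\xi_i=\frac{y_i\circ\tau_i-x}{\rho},$$

and $\gamma(t)=\nabla_xg_r(t,x(t))$. By the definition of $\rho$,

$$\lambda^2+|\zeta|^2+\sum_{i=0}^N\int_0^1|\xi_i|^2u_i\,dt+\Big(\frac{m_r(x)}{\rho}\Big)^2=1.\tag{3.2}$$

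Let $q$ be the arc given by

$$dq=-\sum_{i=0}^Nu_i\xi_i\,dt+\gamma\,d\mu,\qquad q(1)=-\zeta_1.\tag{3.3}$$

The letter $C$ will denote various constants independent of $\varepsilon$. We have $\|q\|_\infty\le C$ and $\dot q\in L^2$.

LEMMA 3.2. — *There are an arc $E:[0,1]\to\mathbb R^N$ and vectors $h,k\in\mathbb R^N$ such that*

$$\dot E_i=\langle\xi_i,\dot x\rangle+\langle\dot q,v_i\rangle\quad a.e.,\tag{3.4}$$

$$|\zeta-(E(0)-h,\ q(0),\ k-E(1),\ -q(1))|\le C\varepsilon,\qquad\zeta\in\lambda\,\partial l(s)+N_S(s)+2\varepsilon B,\tag{3.5}$$

$$h_i\in\operatorname*{sub\text{-}ess}_{\sigma\to a_i}H_i(\sigma,x(0),q(0)),\qquad k_i\in\operatorname*{super\text{-}ess}_{\sigma\to b_i}H_i(\sigma,x(1),q(1)).\tag{3.6}$$

*Put $\chi_0=E$ and $\chi_i=q$ for $i\ge1$. For $i=0,\dots,N$ and almost every $t$, with $\sigma=\tau_i(t)$, the point $(y_i(\sigma),z_i(\sigma))$ minimizes*

$$\frac{|y-x(t)|^2}{2\rho}-\langle\chi_i(t),z\rangle+C\varepsilon\,|(y,z)-(y_i(\sigma),z_i(\sigma))|\tag{3.7}$$

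*over $|y|\le R$, $z\in F_i(\sigma,y)$. Furthermore*

$$|\xi_i(t)|\le C\varphi_i(\tau_i(t))\,(|\chi_i(t)|+\varepsilon).\tag{3.8}$$

*Proof.* — For each $i$, (3.8) follows from the minimality in (3.7). It suffices to compare with $y=x(t)$ and a point $z\in F_i(\sigma,x(t))$ within $\varphi_i(\sigma)|y_i(\sigma)-x(t)|$ of $z_i(\sigma)$.

In the rest of the proof $\varepsilon$ is fixed, and the symbols $O$ and $o$ may depend on it.

If only $s$ is varied, Lemma 3.1 shows that for some $M$ the point $s$ locally minimizes

$$\tilde s\mapsto\lambda l(\tilde s)-\langle\zeta,\tilde s\rangle+M|\tilde s-s|^2+2\varepsilon|\tilde s-s|$$

over $S$. This gives the inclusion in (3.5).

Now let $\tilde w\in W$ have $\tilde s=s$, and write $\Delta$ for increments from $w$ to $\tilde w$. We use the inequality $(f+f')^+\le|f^++f'|$ and the fact that $\|\cdot\|_{L^r}^2$ has a Lipschitz derivative for $r\ge2$. Since $g_r^+$ vanishes off $\Theta$ along both arcs, Lemma 3.1 yields

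$$0\le\langle\zeta,\Delta\pi\rangle+\sum_{i=0}^N\frac{\Delta P_i}{2\rho}+\int\langle\gamma,\Delta x\rangle\,d\mu+2\varepsilon d(\tilde w,w)+O\Big(|\Delta\pi|^2+\sup_\Theta|\Delta x|^2\Big).\tag{3.9}$$

*Variations with the clocks fixed.* When $\tau$ and the $y_i$ are unchanged, the part of (3.9) linear in $\Delta x$ is, by (3.3),

$$\langle\zeta_0-q(0),\Delta x(0)\rangle-\int_0^1\langle q,\Delta\dot x\rangle\,dt .$$

Varying $x_0$ alone therefore gives $|\zeta_0-q(0)|\le2\varepsilon$.

Next fix $i\ge1$, and suppose that minimality in (3.7), with $C=2$, fails on a set of positive measure. By measurable selection, some admissible pair lowers (3.7) by a fixed $\alpha>0$ on a set of positive measure on which $\varphi_i\circ\tau_i$ is bounded. Substitute this pair on $\tau_i(A)$, where $A$ is a subset of small positive measure $|A|$. Then $\|\Delta x\|_\infty=O(|A|)$, and (3.9) gives

$$0\le-\alpha\int_Au_i\,dt+O(|A|^2),$$

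which is impossible. So (3.7) and (3.8) hold for $i\ge1$.

*Variations of the clocks.* Choose $\tilde a$ and an admissible pair $(\tilde y_0,\tilde u)$ for which

$$\eta=|\tilde a-a|+\|(\tilde y_0,\tilde u)-(y_0,u)\|_1$$

is small. They determine $\tilde\tau$ and $\tilde b$, with $\|\Delta\tau\|_\infty\le\eta$. All the estimates below are uniform over such choices as $\eta\to0$.

For $i\ge1$ let $X_i=x\circ\tau_i^{-1}$ on $[a_i,b_i]$, extended by constants to $I_i$. Then $X_i'\in L^2$ and $u_i\,X_i'\circ\tau_i=\dot x$. Define an admissible pair $(y_i^*,z_i^*)$, independent of the variation, as follows.

* On $[a_i,b_i]$ it equals $(y_i,z_i)$.
* For $\sigma<a_i$, $y_i^*=x(0)$ and $z_i^*(\sigma)$ maximizes $\langle q(0),\cdot\rangle$ over $F_i(\sigma,x(0))$.
* For $\sigma>b_i$, $y_i^*=x(1)$ and $z_i^*(\sigma)$ maximizes $\langle q(1),\cdot\rangle$ over $F_i(\sigma,x(1))$.

Let $Z_i(\sigma)=\int_{a_i}^\sigma z_i^*$. Complete $\tilde w$ by using $(y_i^*,z_i^*)$ on $[\tilde a_i,\tilde b_i]$, keeping $(y_i,z_i)$ elsewhere, and setting $\tilde x_0=x_0+\sum_iZ_i(\tilde a_i)$. The pairs with $i\ge1$ have changed only within $\eta$ of $a_i$ and $b_i$, where $\varphi_i\le K$. Hence $d(\tilde w,w)\le C\eta$, and $\tilde w\in W$ for small $\eta$.

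The two states are

$$x=x_0+\sum_{i\ge1}Z_i\circ\tau_i,\qquad\tilde x=x_0+\sum_{i\ge1}Z_i\circ\tilde\tau_i .$$

Thus $\sup_\Theta|\Delta x|\le C\eta$ and $\|\Delta x\|_\infty\le C\eta^{1/2}$, and Lemma 1.1 gives

$$\Delta x=\sum_{i\ge1}\Delta\tau_i\,v_i+o(\eta)\quad\text{in }L^2.\tag{3.10}$$

To estimate $\Delta P_i$ for $i\ge1$, put $Y_i=y_i^*-X_i$. This function is bounded, vanishes off $[a_i,b_i]$, and satisfies $Y_i\circ\tau_i=\rho\xi_i$. We have

$$\tilde y_i\circ\tilde\tau_i-\tilde x=Y_i\circ\tilde\tau_i+G_i,$$

where, by Lemma 1.1,

$$G_i=X_i\circ\tilde\tau_i-X_i\circ\tau_i-\Delta x=\Delta\tau_i\,\frac{\dot x}{u_i}-\Delta x+o(\eta)\quad\text{in }L^2 .$$

In particular $\|G_i\|_2=O(\eta)$. The leading term of $P_i(\tilde w)$ needs no expansion, since

$$\int_0^1|Y_i\circ\tilde\tau_i|^2\,\tilde u_i\,dt=\int_{\tilde a_i}^{\tilde b_i}|Y_i|^2\,d\sigma\le P_i(w).$$

In the cross term, $\tilde u_i\,Y_i\circ\tilde\tau_i\to\rho u_i\xi_i$ in $L^2$, again by Lemma 1.1. Therefore

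$$\frac{\Delta P_i}{2\rho}\le\int_0^1\big[\langle\xi_i,\dot x\rangle\Delta\tau_i-u_i\langle\xi_i,\Delta x\rangle\big]dt+o(\eta).\tag{3.11}$$

For $i=0$ put $L(t,y)=(|y-x(t)|^2-|y_0(t)-x(t)|^2)/(2\rho)$. Since $\|\Delta y_0\|_1\|\Delta x\|_\infty+\|\Delta x\|_2^2=o(\eta)$,

$$\frac{\Delta P_0}{2\rho}=\int_0^1\big[L(t,\tilde y_0)-\langle\xi_0,\Delta x\rangle\big]dt+o(\eta).\tag{3.12}$$

For the endpoint terms, introduce the functions

$$\Phi(\tilde a)=\sum_i\int_{a_i}^{\tilde a_i}H_i(\sigma,x(0),q(0))\,d\sigma,\qquad\Psi(\tilde b)=-\sum_i\int_{b_i}^{\tilde b_i}H_i(\sigma,x(1),q(1))\,d\sigma ,$$

which are Lipschitz near $a$ and $b$ respectively. For $\sigma<a_i$ we have $\langle q(0),z_i^*(\sigma)\rangle=H_i(\sigma,x(0),q(0))$. For almost every $\sigma\in[a_i,a_i+\eta]$, (3.8) gives $|y_i(\sigma)-x(0)|\le C\rho+o(1)$, whence

$$\langle q(0),z_i^*(\sigma)\rangle\le H_i(\sigma,x(0),q(0))+C\varepsilon+o(1).$$

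Near $b_i$ the same holds with left and right exchanged. Whatever the signs of $\Delta a_i$ and $\Delta b_i$, it follows that

$$\langle\zeta_0,\Delta x(0)\rangle+\langle\zeta_1,\Delta x(1)\rangle\le\Phi(\tilde a)+\Psi(\tilde b)+C\varepsilon\eta+o(\eta).\tag{3.13}$$

Insert (3.11)–(3.13) into (3.9). The integrals containing $\Delta x$ add up to $\int\langle\dot q,\Delta x\rangle\,dt$, to which (3.10) applies. Put

$$\beta_i=\langle\xi_i,\dot x\rangle+\langle\dot q,v_i\rangle,\qquad\Lambda(t)=\int_t^1\beta .$$

After integrating $\int\langle\beta,\Delta\tau\rangle\,dt$ by parts, we obtain for all sufficiently small $\eta$

$$0\le\langle\zeta_a+\Lambda(0),\Delta a\rangle+\langle\zeta_b,\Delta b\rangle+\Phi(\tilde a)+\Psi(\tilde b)+\int_0^1\big[\langle\Lambda,\Delta u\rangle+L(t,\tilde y_0)\big]dt+C\varepsilon\eta.\tag{3.14}$$

This is a finite-dimensional statement. Let $\Gamma$ be the set of vectors

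$$(\alpha_1,\alpha_2,\alpha_3)=\int_0^1\Big(\Delta u,\ \ \langle\Lambda,\Delta u\rangle+L(t,\tilde y_0),\ \ |(\Delta y_0,\Delta u)|\Big)dt$$

arising from all admissible pairs $(\tilde y_0,\tilde u)$. By Aumann's theorem $\Gamma$ is compact and convex. Since $\Delta b=\Delta a+\alpha_1$ and $\eta=|\Delta a|+\alpha_3$, the right side of (3.14) is a Lipschitz function of $(\Delta a,\alpha)$ near the origin. It has a local minimum there over $\mathbb R^N\times\Gamma$. The sum rule gives $h\in\partial\Phi(a)$ and $-k\in\partial\Psi(b)$ with

$$|\zeta_a+\Lambda(0)+\zeta_b+h-k|\le C\varepsilon,\qquad\langle\zeta_b-k,\alpha_1\rangle+\alpha_2+C\varepsilon\alpha_3\ge0\quad\forall\alpha\in\Gamma.$$

As $\Phi$ and $\Psi$ are sums of functions of separate variables, (3.6) holds. Put $E=k-\zeta_b-\Lambda$. Then (3.4) holds, and the first inequality above completes (3.5). The second says that

$$\int_0^1\big[L(t,\tilde y_0)-\langle E,\Delta u\rangle+C\varepsilon|(\Delta y_0,\Delta u)|\big]dt\ge0$$

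for every admissible pair. By measurable selection, this is the minimality in (3.7) for $i=0$. ////

## IV. PROOF OF THEOREM 2.1

Apply Section III along a sequence $\varepsilon^j\to0$, marking the resulting objects with a superscript $j$. Put

$$\nu_i^j=\langle\gamma^j,v_i^j\rangle,\qquad(p^j,e^j)(t)=(q^j,E^j)(t)-\int_0^t(\gamma^j,\nu^j)\,d\mu^j .$$

Since $\mu^j$ is absolutely continuous and carried by $\Theta$, we have $|(\gamma^j,\nu^j)|\le C$ $\mu^j$-a.e. Equations (3.3) and (3.4) become

$$-\dot p^j=\sum_{i=0}^Nu_i^j\xi_i^j,\qquad\dot e_i^j=\langle\xi_i^j,\dot x^j\rangle+\langle\dot p^j,v_i^j\rangle.\tag{4.1}$$

We extract subsequences without further mention.

### Convergence of the multipliers

Since $w^j\to\bar w$, we have $(\tau^j,x^j)\to(\bar\tau,\bar x)$ uniformly and $(u^j,v^j,\dot x^j)\to(\bar u,\bar v,\dot{\bar x})$ strongly in $L^2$. We may also assume that $(y_i^j,z_i^j)\to(\bar y_i,\bar z_i)$ a.e. on $I_i$.

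By (3.2), (3.5) and (3.6), the quantities $\lambda^j,\kappa^j,\zeta^j,h^j,k^j,p^j(0),e^j(0)$ are bounded, so we may take them to converge. By (3.2) we may take $\xi_i^j\to\xi_i$ weakly in $L^2$. Then $\dot p^j$ converges weakly in $L^2$.

Each product in the second equation of (4.1) has one factor converging weakly and one converging strongly in $L^2$. Hence $\dot e^j$ converges weakly in $L^1$ to the corresponding expression in the limits. It follows that $(p^j,e^j)$ converges uniformly to a pair of arcs $(p,e)$ satisfying (2.3).

Let $c^j(\theta)$ be the least $t$ with $\mu^j[0,t]=\kappa^j\theta$. Then $\mu^j$ is the image of $\kappa^jd\theta$ under $c^j$, and $c^j$ is strictly increasing if $\kappa^j>0$. By Helly's theorem we may assume that $c^j\to c$ pointwise. We may also assume that $(\gamma^j,\nu^j)\circ c^j$, taken to be zero if $\kappa^j=0$, converges weakly in $L^2$ to a bounded function $(\gamma,\nu)$.

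Define $q,E,Q$ as in the theorem. Then $(q^j,E^j)(1)\to(q,E)(1)$, and

$$q^j(c^j(\theta))=p^j(c^j(\theta))+\kappa^j\int_0^\theta\gamma^j\circ c^j\ \longrightarrow\ Q(\theta)\qquad\forall\theta.\tag{4.2}$$

Except at the countably many $t$ for which $c^{-1}(t)$ has positive measure, we also have

$$t^j\to t\quad\Longrightarrow\quad(q^j,E^j)(t^j)\to(q,E)(t).\tag{4.3}$$

Condition (2.4) follows from (3.5). Near $\bar a_i$, the primitives of $H_i(\cdot,x^j(0),q^j(0))$ and $H_i(\cdot,\bar x(0),p(0))$ differ by functions whose Lipschitz ranks tend to zero, and similarly near $\bar b_i$. So (3.6), the sum rule and the closed graph property give (2.5).

### The pointwise conditions

For (2.1) and (2.2) we fix a reading of the clock, rather than a value of $t$. Let $i\ge1$ and $\sigma\in(\bar a_i,\bar b_i)$. For large $j$ put $t^j=(\tau_i^j)^{-1}(\sigma)$; these times tend to $t=\bar\tau_i^{-1}(\sigma)$. For almost every $\sigma$, (3.7) and (3.8) apply at every $t^j$, (4.3) applies at $t$, and

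$$(y_i^j(\sigma),z_i^j(\sigma))\to(\bar x(t),\bar v_i(t)).$$

Comparing with $y=x^j(t^j)$ in (3.7) gives

$$H_i(\sigma,x^j(t^j),q^j(t^j))\le\langle q^j(t^j),z_i^j(\sigma)\rangle+C\varepsilon^j\varphi_i(\sigma),\tag{4.4}$$

and the first part of (2.1) follows in the limit.

For large $j$ we have $|y_i^j(\sigma)|<R$, so (3.7) also gives

$$(-\xi_i^j(t^j),\,q^j(t^j))\in N_{\operatorname{Gr}F_i(\sigma,\cdot)}(y_i^j(\sigma),z_i^j(\sigma))+C\varepsilon^jB .$$

The sequence $\xi_i^j(t^j)$ is bounded by (3.8), and its cluster points thus lie in $DF_i(\sigma,\bar x(t),\bar v_i(t);q(t))$.

The functions $\xi_i^j\circ(\tau_i^j)^{-1}$, extended by zero, are bounded in $L^2(\bar a_i,\bar b_i)$. Their integrals over compact subintervals are integrals of $u_i^j\xi_i^j$ over converging intervals. They therefore converge weakly to $\xi_i\circ\bar\tau_i^{-1}$, and Lemma 1.2 gives the first part of (2.2). The same argument for $i=0$, with $E$ in place of $q$, gives the second parts of (2.1) and (2.2).

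Suppose now that $\kappa>0$. For almost every $\sigma$, the vector $z_i^j(\sigma)$ is an essential value of $z_i^j$ at $\sigma$, since this is so at every Lebesgue point. As the $\mu^j$ are absolutely continuous, for almost every $\theta$ the times $t^j=c^j(\theta)$ have the following properties for all large $j$:

* $t^j\in\Theta$ and $g_{r^j}(t^j,x^j(t^j))>0$;
* $|v_i^j(t^j)|\le K$, and $v_i^j(t^j)$ is an essential value of $z_i^j$ at $\tau_i^j(t^j)$.

Fix such a $\theta$, and put $t=c(\theta)$. By (3.1), the cluster points of $\gamma^j(t^j)$ lie in $\partial_x^+g(t,\bar x(t))$.

By continuity of $x^j$ and $q^j$, there is a set of positive measure of readings $\sigma'=\tau_i^j(t')$ at which

$$|\sigma'-\tau_i^j(t^j)|+|z_i^j(\sigma')-v_i^j(t^j)|+|(x^j,q^j)(t')-(x^j,q^j)(t^j)|<1/j$$

and $\varphi_i(\sigma')\le K$. At almost all of them, (3.8) gives $|y_i^j(\sigma')-x^j(t')|\le C\rho^j$, and (4.4) holds with $(\sigma',t')$ in place of $(\sigma,t^j)$. Let $v'$ be a point of $F_i(\sigma',\bar x(t))$ nearest to $z_i^j(\sigma')$. In view of (4.2),

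$$|v'-v_i^j(t^j)|=o(1),\qquad\langle Q(\theta),v'\rangle\ge H_i(\sigma',\bar x(t),Q(\theta))-o(1)$$

as $j\to\infty$, uniformly over these $\sigma'$. Thus every cluster point of $v_i^j(t^j)$ belongs to $M_i(\bar\tau_i(t),\bar x(t),Q(\theta))$. Lemma 1.2 now gives (2.6).

It remains to exclude $\lambda=\kappa=0$, $p\equiv0$, $e\equiv0$. In that case $q^j$ and $E^j$ tend uniformly to zero. Then $\xi_i^j\to0$ strongly in $L^2$ by (3.8), and $h^j,k^j\to0$ by (3.6). Hence $\zeta^j\to0$ by (3.5). Also $m_{r^j}(x^j)/\rho^j\le\kappa^j+\varepsilon^j\to0$. This contradicts (3.2).

The conclusions are unchanged when $\lambda,\kappa,h,k,p,e$ and the $\xi_i$ are multiplied by one positive constant, so we may normalize as stated. ////

## V. FOUR EXAMPLES

The first two examples concern the hypotheses and the last two the conclusions. In this section subscripts on $x$, $p$ and $q$ denote components.

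EXAMPLE 5.1 (*Sums cannot be replaced by products*). — Let $f$ be the characteristic function of $(1/2,3/4)$, and let

$$\dot x=f(t)f(T-t),\qquad x(0)=0.$$

For $|T-1|<1/4$ we have $x(T)=(T-1)^+$. So $T=1$ locally minimizes $l=2x(T)-T$.

The right side does not depend on $x$, and it vanishes near both ends of the interval for all $T$ near 1. Every essential value and every bracket in a condition of the form (2.8) would therefore be zero. Such a condition would give $0=\lambda\,\partial l/\partial T=-\lambda$, and then $p\equiv0$.

EXAMPLE 5.2 (*The exponent 2 cannot be lowered*). — Let $f(\sigma)=(\sigma-1/2)^{-1/2}$ on $(1/2,3/4)$, and $f=0$ elsewhere. Consider

$$\dot x_1=f(T-t),\qquad\dot x_2=f(t)x_1,\qquad x(0)=0 .$$

This has the form treated in Corollary 2.2, except that the bounds belong to $L^s$ only for $s<2$. For $|T-1|<1/4$, Abel's integral $\int_0^y(\sigma(y-\sigma))^{-1/2}d\sigma=\pi$ gives

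$$x_2(T)=\iint_{t+\sigma>T}f(t)f(\sigma)\,dt\,d\sigma=1-\pi(T-1)^+ .$$

So $T=1$ locally minimizes $l=-x_2(T)-T$. All the $h_i$ and $k_i$ vanish, and so does $\beta_3=-p_2f(t)f(1-t)$. Condition (2.8) gives $\lambda=0$ and $p(1)=0$, whence $p\equiv0$. The conclusion of the corollary is meaningful here, and false.

EXAMPLE 5.3 (*The bracket cannot be computed almost everywhere*). — Lipschitz Hamiltonians have a Poisson bracket at almost every $(x,p)$. One might hope to use its essential values in (2.7). To see that one cannot, take $n=3$ and $N=2$, and for $|x_1|,|x_2|\le5$ put

$$F_1(x)=\{(\alpha,1,\ell):|\alpha|\le1,\ |x_1|\le\ell\le20\},$$

$$F_2(x)=\{(\alpha,0,\ell):|\alpha|\le1,\ |x_1|+\alpha x_1-x_2\le\ell\le20\}.$$

These multifunctions are Lipschitz, with compact convex values. For $p_3>0$ neither Hamiltonian depends on $x$. For $p_3=-1$,

$$H_1=|p_1|+p_2-|x_1|,\qquad H_2=|p_1-x_1|-|x_1|+x_2 .$$

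Put $s=\operatorname{sgn}x_1$ and $s'=\operatorname{sgn}(p_1-x_1)$. Wherever $x_1p_1(p_1-x_1)\ne0$,

$$\{H_1,H_2\}=-ss'+(s+s')\operatorname{sgn}p_1-1=0,$$

as one sees by treating $s=s'$ and $s=-s'$ separately. By homogeneity, $\{H_1,H_2\}=0$ almost everywhere in the region considered.

Let $U=\{u:u_1+u_2=4,\ u_1\ge1,\ u_2\ge1\}$. Minimize $x_3(1)$ from $\tau(0)=0$, $x(0)=0$, with no other constraint. All trajectories stay in the interior of the region, and $x_2=\tau_1$. For given $u$ the least cost is $-\int\tau_1u_2\,dt$, and it is attained only with $x_1\equiv0$. Since $\tau_1(1)^2/2\ge2\tau_1(1)-2$,

$$\int_0^1\tau_1u_2\,dt=4\int_0^1\tau_1\,dt-\tfrac12\tau_1(1)^2\le\int_0^1(2-4t)u_1\,dt+2\le3 .$$

Equality holds exactly when $u=(3,1)$ before $t=1/2$ and $u=(1,3)$ afterwards. This is the solution, and $\bar x(1)=(0,2,-3)$.

Conditions (2.4) and (2.5) give $p(1)=(0,0,-\lambda)$ and $e(1)=k=(0,2\lambda)$. Nontriviality forces $\lambda>0$. If the brackets in (2.7) could be taken in the convex hull of the essential values of $\{H_i,H_j\}$, then $e$ would be constant. Condition (2.1) would then require $\bar u=(1,3)$ throughout, which is false.

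The example also shows that two Lipschitz inclusions need not commute when the bracket of their Hamiltonians vanishes almost everywhere. From the origin, following $F_1$ and then $F_2$ for one unit of time each, one can reach $x_3=-1$. In the opposite order $x_3\ge0$. For Lipschitz vector fields, by contrast, almost everywhere vanishing of the Lie bracket does imply commutation [13]. Commutation theorems for convex Hamiltonians are given in [2] for the $C^1$ case, and in [12] for the Lipschitz case under a condition on set-valued Lie brackets.

EXAMPLE 5.4 (*Essential values are needed along boundary arcs*). — When $\mu$ is absolutely continuous, $\langle\gamma,\bar v_i\rangle$ is defined $\mu$-a.e., and one might expect it to equal $\nu_i$. It need not.

Let $A$ be the union of the intervals $[j4^{-m},\,j4^{-m}+8^{-m}]$ over the integers $m\ge4$ and $j$ with $j4^{-m}\in[1/4,1/2]$. Then $A\subseteq[1/4,3/4]$, and

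$$|A|\le\sum_{m\ge4}(4^{m-1}+1)8^{-m}\le1/16.$$

Let $f$ be its characteristic function, and put $V(t)=\int_0^tf$. Take $N=1$, $U=\{1\}$, and

$$F_1(\sigma,x)=\{(f(\sigma),x_3,\alpha,x_2):|\alpha|\le1\},\qquad g(t,x)=x_1-x_2-V(t).$$

Minimize $x_4(1)-\tau(0)/8$ subject to $\tau(0)\ge0$ and $x_1(0)=x_4(0)=0$.

The process $\bar\tau(t)=t$, $\bar x=(V,0,0,0)$ has cost zero, and it is a local solution. Indeed, for small $a=\tau(0)$ the state constraint reads $x_2(t)\ge|A\cap[t,t+a]|$. In particular $x_2\ge0$, which settles the case $a=0$. If $8^{-m-1}<a\le8^{-m}$ with $m\ge4$, then $x_2\ge a$ at the points $j4^{-m}$ of $[1/4,1/2]$. Since $|\ddot x_2|\le1$, we get $x_2\ge a-16^{-m}/8\ge a/2$ on that whole interval. Hence $x_4(1)\ge a/8$.

Now consider any multipliers as in Theorem 2.1. We have $\xi_0=0$, $\xi_1=(0,q_4,q_2,0)$ and $q_4\equiv-\lambda$, and $\gamma=(1,-1,0,0)$ if $\kappa>0$. By (2.1), $q_3\equiv0$, and so $q_2=0$ a.e. by (2.3). Since $p_2(0)=0$, this says that $\lambda t-\mu[0,t]=0$ a.e. Thus $\mu$ is $\lambda$ times Lebesgue measure, and $\kappa=\lambda$.

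Moreover $e$ is constant by (2.7), and $h=k=0$. Condition (2.4) gives

$$e+\lambda\int_0^1\nu\,d\theta=0,\qquad e\le-\lambda/8 .$$

If $\lambda=0$, all the multipliers vanish. So $\lambda>0$, $c(\theta)=\theta$ a.e., and

$$\int_0^1\nu\,d\theta\ \ge\ \frac18\ >\ |A|=\int_0^1\langle\gamma,\bar v_1\rangle\,dt .$$

The sets $M_i$ in (2.6) therefore cannot be replaced by the optimal velocities, even when $\mu$ is a multiple of Lebesgue measure.
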